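# The Price of Markovian Adversary Models: Two-Stage versus Game-Focused Learning against a Fixed Route Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adversaries in network security games are often modeled as Markov chains. Wang, Perrault, Mate and Tambe found experimentally that training such a model for defender utility beats training it for accuracy. We determine how large this benefit can be when the true attacker follows a fixed route distribution and the defender maximizes the probability of capture. With unlimited data and exact optimization, the accuracy-trained chain loses a worst-case factor of Θ((L/log L)^{3/2}) on acyclic networks of depth L. It loses Θ((L/log L)²) on general networks where the attacker's routes have at most L edges. The largest benefit of game-focused learning has the same two orders. We also show that on acyclic networks some Markov chain always induces an arbitrarily near-optimal defense. On networks with cycles, every chain with positive transition probabilities can be forced to lose Ω(L/log² L), however it is trained.

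## KEYWORDS

Network security games; Decision-focused learning; Model misspecification

## 1 INTRODUCTION

Stopping a smuggler means placing a few checkpoints in a network with exponentially many routes. Markovian adversary models [7, 13] make this manageable by replacing a distribution over routes with one transition rule per node. However, a smuggler remembers where he came from, and the model does not.

Wang et al. [13] name this misspecification as one reason for *game-focused learning*, which selects a model by the defense it induces. Their experiments favor it over *two-stage learning*, which first fits the model and then optimizes. Two questions remain. How large can the improvement be? And how much of the loss survives every way of training the model?

We study both questions for an attacker with a fixed route distribution. The table gives the worst-case ratio between the optimal capture probability and the one achieved, using models that also do not react to coverage.

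| Defense | Acyclic, depth ≤ L | General, true routes of length ≤ L |
|---|---|---|
| Two-stage Markov model | Θ((L/log L)^{3/2}) | Θ((L/log L)²) |
| Best game-focused Markov model | 1 (in the limit) | Ω(L/log² L) |
| Cover the busiest edges | at most L | at most L |

Our contributions are as follows. First, we prove the matching bounds in the first row. They imply that, in the worst case, optimizing against the fitted chain is polynomially worse than counting edge traversals. Second, we show that the same orders describe the largest benefit of game-focused learning, and that cycles impose a loss no training can remove. Both of these lower bounds also hold for the reactive model of [13], with any fixed risk aversion and no future-risk term. Third, on acyclic networks we determine, up to logarithmic factors, how much it helps to fit a chain with longer memory.

*Related Work.* Perrault et al. [12] quantify the benefit of game-focused learning in two-target games. The closest work is by Cameron et al. [4], who obtain unbounded gaps between two-stage and end-to-end learning when predictions ignore correlations. They build on Agrawal et al. [2], who show that assuming independence underestimates a monotone submodular objective by a factor of at most e/(e−1). These results concern independent marginals, and we show that a Markov fit on a network has no such constant bound. Gutfraind et al. [7] optimize against a given Markovian evader, and Hartmann and Naghizadeh [8] study decision-focused learning in shortest-path interdiction. We know of no earlier tight bound on the decision loss caused by a Markov fit.

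Our examples use the fact that forgetting a traveler's direction turns steady motion into a random walk. This comes from the theory of lifted chains [5, 6], which John et al. [9] recently used to mislead an observer of patrols. Our upper bounds borrow the method of random paths [10] and Moser's device of estimating the energy of a logarithm [11].

## 2 BACKGROUND

*Network Security Games.* A network is a finite directed multigraph G = (V, E) with a source s that has no incoming edge and a target t that has no outgoing edge. A *route* is a walk from s to t, and every edge lies on some route. The defender has a positive integer budget b and chooses a coverage x ∈ [0,1]^E with Σx_e ≤ b.

As in [13], each traversal of e independently results in capture with probability x_e. For a route distribution P, the defender's utility is

$$\mathrm{cap}_P(x)=1-\mathbb E_{\alpha\sim P}\prod_{e\in\alpha}(1-x_e).$$

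Sums and products over a route count multiplicity.

*Stationary Coverage.* A feasible x is *stationary* for an objective F if ∇F(x)·(y−x) ≤ 0 for every feasible y. All local and global maximizers are stationary.

## 3 ADVERSARY MODEL

In the local subjective utility quantal response (SUQR) model of [13], an attacker at u takes the edge e = (u,v) with probability

$$q_e(x)=\frac{\theta_e\exp(-\omega x_e)}{\sum_{e'\text{ out of }u}\theta_{e'}\exp(-\omega x_{e'})}.\tag{1}$$

Here ω ≥ 0 is the risk aversion. We set the future-risk weight to zero, as in the experiments of [13]. That paper uses *node attractiveness*, meaning θ_e = exp Φ(v). We allow arbitrary θ_e > 0, so ω = 0 gives all Markov chains with positive transition probabilities.

Let f_e and f_v be the expected numbers of traversals of e and visits to v under P. The **Markov fit** Q of P is the chain with q_e = f_e/f_u. It maximizes the expected log-likelihood Σf_e ln q_e, so it is the ideal output of two-stage learning with the KL loss.

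## 4 PROBLEM STATEMENT

An instance is a triple (G, P, b). The learner knows P exactly. Unless stated otherwise, P does not depend on x. For L ≥ 2 we consider two classes, each with its own exponent γ.

- **Acyclic (γ = 3/2):** G is acyclic and all its routes have at most L edges.
- **General (γ = 2):** all routes in the support of P have at most L edges.

Let OPT be the maximum of cap_P. The *value* of a model is the smallest cap_P(x) among the coverages x that maximize its predicted capture probability. Let TS be the value of the Markov fit. Let GF be the supremum of the values of the models (1) with ω = 0.

As a baseline, the union bound and the length restriction give

$$\mathrm{cap}_P(x)\le\sum_e f_ex_e\le L\,\mathrm{cap}_P(x).\tag{2}$$

Hence covering the b edges with the largest f_e achieves at least OPT/L.

## 5 TWO-STAGE LEARNING OF MARKOVIAN ADVERSARIES

We begin with the accuracy of the fit and then turn to its decisions. Proofs are in the supplementary material.

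### 5.1 Predictive Error

**Theorem 5.1.** *For every x ∈ [0,1]^E,*

$$\mathrm{cap}_P(x)/\Gamma\le \mathrm{cap}_Q(x)\le L\,\mathrm{cap}_P(x),$$

*where Γ = 22√L on acyclic instances and Γ = 26L on general instances.*

Since this holds for each x separately, it also applies to reactive attackers. Suppose P depends arbitrarily on x, subject to the length restriction, and the model equals its Markov fit at every x. Then a global maximizer of the model loses a factor of at most 22L^{3/2} or 26L², respectively.

### 5.2 Decision Quality

For a fixed P, the defender's optimality conditions give a sharper bound.

**Theorem 5.2.** *In either class, every stationary coverage x of cap_Q satisfies*

$$\mathrm{OPT}\le\Big(1+L^{5/4}+6\big(8L/\ln L\big)^{\gamma}\Big)\,\mathrm{cap}_P(x).$$

Both the exponent and the logarithm are optimal.

**Theorem 5.3.** *Fix ω ≥ 0. For all large L, each class contains an instance on a simple graph of size polynomial in L with the following properties.*

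1. *The true routes are simple paths, and OPT ≥ 1 − O(L⁻²).*
2. *A local SUQR model with node attractiveness and risk aversion ω equals the Markov fit at zero coverage.*
3. *Every coverage x within an additive L⁻⁴ of optimal for this model has cap_P(x) = O((log L/L)^γ).*

In the acyclic example, the attacker makes one lap of a time-expanded ring of N positions, in a random direction. Guarding one position at all times catches him. The fit instead sees a random walk, so it believes that attackers who pass this position finish within O(√(N log N)) of it.

Attackers who finish there pass through N gates. An O(log N/N) fraction of them use a decoy edge at every gate, and the others use none. The fit treats the gates as independent and concludes that the decoys make the guard on the ring redundant. In reality, the decoys catch only an O((log N/N)^{3/2}) fraction of attackers.

This also affects evaluation. Wang et al. [13, Section 8.1.2] train and measure regret against a chain reconstructed from transition frequencies, in order to mimic real data. Their simulated attackers are Markovian, so this is consistent in their experiments. For other attackers, Theorem 5.3 shows that zero regret against the reconstructed chain is compatible with true regret close to 1.

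## 6 GAME-FOCUSED LEARNING OF MARKOVIAN ADVERSARIES

We now select the model by its performance against the true routes.

### 6.1 Acyclic Networks

**Theorem 6.1.** *On every acyclic instance, GF = OPT.*

This is a statement about expressiveness and does not give an efficient training algorithm. Together with the examples of Theorem 5.3, it determines the largest benefit of game-focused learning.

**Corollary 6.2.** *In either class, the suprema of OPT/TS and GF/TS are both Θ((L/log L)^γ).*

### 6.2 Networks with Cycles

The model in Theorem 6.1 exaggerates the importance of selected edges. With cycles, exaggerating an edge also inflates the traffic around it, and the defender reacts to that traffic.

**Theorem 6.3.** *For all large L there is a general instance with OPT ≥ 1 − O(1/L), whose true routes repeat no edge, with the following property. For every model (1) with positive weights and ω ≥ 0, every stationary coverage x satisfies*

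$$\mathrm{cap}_P(x)=O\big((1+\omega)^4\log^2L\,/\,L\big).$$

The attacker here makes a round trip into a narrowing corridor. Since the weights are arbitrary, the bound applies to every architecture, loss function and gradient scheme used to learn them.

## 7 IMPROVING TWO-STAGE LEARNING WITH MEMORY

The *memory-k fit* draws the next edge from its conditional distribution under P, given the current node and the last k edges (or all edges, if there are fewer). The Markov fit is the case k = 0.

**Theorem 7.1.** *Let 0 ≤ k < L. Let R be the supremum of OPT/cap_P(x) over acyclic instances and global maximizers x for the memory-k fit. There are absolute constants c, C > 0 such that, for large L,*

$$c\min\Big\{\frac{L^{3/2}}{(k+1)\log^{3/2}L},\ \frac{L^2}{(k+1)^2\log L}\Big\}\le R\le C\min\Big\{\frac{L^{3/2}}{k+1},\ \frac{L^2}{(k+1)^2}\Big\}.$$

Up to logarithmic factors, the fit must therefore remember √L steps just to match the guarantee of edge counting.

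## 8 CONCLUSIONS

Against a fixed route distribution, we determined the worst-case loss of a Markov fit and the largest benefit of game-focused learning up to constant factors. On general networks, we have not determined the worst-case loss of the best game-focused model: our lower bound of Ω(L/log² L) has no matching upper bound. Our examples are also worst-case constructions, and the gaps may be smaller on road-like networks.

---

# SUPPLEMENTARY MATERIAL

## 9 COMPUTATION OF CAPTURE PROBABILITY

In sums over edges, u and v denote the tail and head of e.

For a model (1), let M_{uv} = Σ_{e=(u,v)} q_e(1−x_e). Then A_u = (I−M)⁻¹_{su} is the expected number of uncaught visits to u. Similarly, c_v = (I−M)⁻¹_{vt} is the probability of reaching t uncaught from v. The capture probability is 1 − c_s, and differentiating the inverse gives

$$\frac{\partial\,\mathrm{cap}}{\partial x_e}=A_uq_e\big[c_v+\omega\big((1-x_e)c_v-c_u\big)\big].\tag{3}$$

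For the Markov fit, discard nodes and edges of zero flow. Every remaining node can reach t, so the chain is absorbed and its expected visit counts are the unique solution of the balance equations. Since f solves these equations, Q has the same flows and the same expected route length as P.

Put a_v = A_v/f_v ∈ [0,1]. Then a_s = c_t = 1, and for v ≠ s and u ≠ t,

$$f_va_v=\sum_{e\text{ into }v}f_e(1-x_e)a_u,\qquad f_uc_u=\sum_{e\text{ out of }u}f_e(1-x_e)c_v.\tag{4}$$

For the fit, (3) becomes ∂cap_Q/∂x_e = f_e a_u c_v. Reversing all edges and routes exchanges a and c in (4).

## 10 PROOF OF THEOREM 5.1

Let h = cap_Q(x). Since Q has flows f, the union bound and (2) give h ≤ L cap_P(x).

For the other inequality, put z_v = 1 − a_v and z_e = z_u + x_e a_u. Both lie in [0,1]. Counting first captures gives Σf_e x_e a_u = h. By (4), z_v is the f-weighted mean of z_e over the edges entering v. With flow conservation, this gives

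$$\sum_e f_e(z_v-z_e)^2=\sum_ef_e(z_e^2-z_v^2)=\sum_ef_e(z_e^2-z_u^2)-z_t^2\le2h.\tag{5}$$

Let Z be the largest z_v on a route drawn from P.

In the acyclic case, Σ_{v≠s} f_v z_v is the expected number of nodes that a Q-route visits after its first capture. It is therefore at most Lh. On each edge,

$$z_v^2-z_u^2\le2x_ea_u+2z_v|z_v-z_e|.$$

Summing along the route and applying Cauchy–Schwarz with (5) gives 𝔼Z² ≤ 2h + 2√(2L)·h.

In the general case, Z ≤ min{1, Σx_e a_u} + Σ|z_v − z_e|, with both sums taken along the route. Squaring and using (5) gives 𝔼Z² ≤ 2h + 4Lh.

A route with Z ≤ 1/2 has a_u ≥ 1/2 throughout, so it is caught with probability at most 2Σx_e a_u. By Markov's inequality, cap_P(x) ≤ 4𝔼Z² + 2h. This is at most 22√L·h or 26Lh, respectively. ∎

## 11 PROOF OF THEOREM 5.2

Let μ = cap_P(x). The measure of surviving routes,

$$P'(\alpha)=P(\alpha)\prod_{e\in\alpha}(1-x_e),$$

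has mass 1 − μ. Write 𝔼′ for integration against P′ and f′ for its flows. Then

$$f'_e\le(1-x_e)f_e,\qquad \sum_{v\ne s}(f_v-f'_v)\le L\mu.$$

On routes of positive P′-mass every a_v is positive. On these routes define φ_v = −ln a_v ≥ 0 and δ_e = φ_v − φ_u.

**Lemma 11.1.** *For every x, 𝔼′ max_{v∈α} φ_v^γ ≤ 3L^γ μ.*

*Proof.* If v ≠ s and f′_v > 0, dividing (4) by a_v gives Σ_{e into v} f′_e exp(δ_e) ≤ f_v. Hence every set U of non-source nodes satisfies

$$\sum_{e:\ v\in U}f'_e\big(\exp(\delta_e)-1\big)\le L\mu.\tag{6}$$

Take U to be all non-source nodes. We have exp(δ) − 1 ≥ δ + (δ⁺)²/2, and telescoping gives Σf′_e δ_e = 𝔼′φ_t ≥ 0. Therefore

$$\mathbb E'\sum_{e\in\alpha}(\delta_e^+)^2\le2L\mu.\tag{7}$$

Every true route satisfies max φ² ≤ LΣ(δ_e⁺)², which proves the general case.

In the acyclic case, let the *rank* of v be the length of a longest path from s to v. Take U to be the nodes of ranks 1, …, j. The edges of a route with heads in U form a prefix. Since δ ≤ exp(δ) − 1, inequality (6) bounds the P′-integral of φ at the end of this prefix by Lμ. Each non-source node of a route ends the prefix when j equals its rank. Summing over j ≤ L gives

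$$\mathbb E'\sum_{v\in\alpha}\varphi_v\le L^2\mu.\tag{8}$$

By convexity, φ_v^{3/2} − φ_u^{3/2} ≤ (3/2)φ_v^{1/2} δ_e⁺. Summing along the route and applying Cauchy–Schwarz with (7) and (8) yields

$$\mathbb E'\max\varphi^{3/2}\le\tfrac32\sqrt{L^2\mu\cdot2L\mu}\le3L^{3/2}\mu.\qquad∎$$

By reversal, the lemma also holds with c in place of a. Fix ℓ > 0, and call a route *bad* if one of its nodes has a_v < exp(−ℓ) or c_v < exp(−ℓ). Bad routes have P′-mass at most 6(L/ℓ)^γ μ. On every edge of any other route, a_u c_v ≥ exp(−2ℓ). Thus every feasible y satisfies

$$\mathrm{cap}_P(y)\le\mu+6(L/\ell)^\gamma\mu+\exp(2\ell)\sum_ey_ef_ea_uc_v.$$

By stationarity and (2), the last sum is at most Σx_e f_e a_u c_v ≤ Lμ. Taking ℓ = (ln L)/8 proves the theorem. ∎

## 12 PROOF OF THEOREM 5.3

We include memory in the construction, so that it also serves Theorem 7.1.

### 12.1 From Templates to Games

Let N ≥ 4. A *template with memory k₀* consists of a network, a distribution P₀ on simple routes with at most 6N edges, and disjoint edge sets S and D. We delete unused edges and require that:

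- every true route contains exactly one edge of S;
- |D| ≤ 4N;
- after any history ending in an edge of S, the memory-k₀ fit avoids D from then on with probability at most N⁻³.

We call the edges of D *decoys*. Let μ₀ be the probability that a true route uses a decoy.

**Lemma 12.1.** *Suppose k₀ = ⌈k/3⌉. A template yields an instance on a simple graph whose true routes are simple and have at most 18N edges, with OPT ≥ 1 − N⁻². Every coverage within N⁻⁴ of optimal for its memory-k fit has true capture probability at most μ₀ + 30N⁻².*

*If k = 0, the same holds for a local SUQR model with node attractiveness and any prescribed ω that equals the fit at zero coverage. The construction preserves acyclicity, triples the depth, and has polynomial size for fixed ω.*

*Proof.* **Construction.** Let B = max{N³, |S|}. Replace each e ∈ S by ⌈Bf_e⌉ parallel *real* edges, among which the attacker chooses uniformly. Let the budget b be the number of real edges. The flows on S sum to 1, so B ≤ b ≤ 2B, and each real edge has flow at most 2/b.

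Add b *spare* edges from s to t, each used with probability N⁻²/b. With the remaining probability the attacker follows the template. Covering all real edges gives OPT ≥ 1 − N⁻². Call this network G₁, and call its real, decoy and spare edges *special*.

Let W = ⌈6(1+ω)bN⁵⌉, taking ω = 0 for a memory fit. Replace each non-special edge by W internally disjoint three-edge paths. Replace each special edge (u,v) by W internally disjoint two-edge paths from u to a new node, followed by a single edge to v. That last edge inherits the special role. The attacker chooses among the W paths uniformly and independently. This defines (G, P).

Every successor of a branching node in G has exactly one incoming edge. Hence any positive transition probabilities are realized by the node attractiveness Φ(v) = ln q_{(u,v)} on these successors.

At a branching node, the last k edges reveal only the last k₀ edges of G₁ and some independent uniform choices. So, after the initial choice of whether to use a spare edge, the memory-k fit of P is the template's fit with these uniform choices added.

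**Only special edges matter.** Let x̄ be the restriction of a feasible x to the special edges. In one step of G₁, capture on a non-special edge has probability at most b/W. The reaction in (1) removes at most ωb/W of the outgoing probability before renormalization. It therefore changes the step by at most ωb/W in total variation.

The non-reacting fit takes at most 6N steps of G₁ in expectation. Coupling step by step shows that the model's prediction at x is within N⁻⁴ of the prediction of the fit on G₁ at x̄. The true capture probabilities are equally close. Thus, if x is N⁻⁴-optimal, then x̄ is 3N⁻⁴-optimal for the fit on G₁ among coverages of special edges.

**The real edges are abandoned.** Let βb be the total coverage of the real edges. If βb ≤ |D|, then β ≤ 4N⁻². Otherwise, modify x̄ in three steps.

1. Cover all decoys fully. This does not lower the prediction.
2. Uncover all real edges. By the third template condition, this loses at most βb·(2/b)·N⁻³.
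3. Add βb − |D| units of coverage to the spare edges, which have room for it. This gains at least βN⁻² − 4N⁻⁴.

The result is feasible, so β(N⁻² − 2N⁻³) ≤ 7N⁻⁴. In both cases β ≤ 14N⁻², and

$$\mathrm{cap}_P(x)\le2\beta+\mu_0+N^{-2}+N^{-4}\le\mu_0+30N^{-2}.\qquad∎$$

### 12.2 The Acyclic Template

Let r = k₀ + 1 and N = mr. After j steps, the attacker is at the node (j, Y_j), where Y_j ∈ ℤ_N. He draws Y₁, …, Y_r and a direction d ∈ {−1,1} independently and uniformly.

He then performs m rounds. A round consists of r *moving* steps with Y_j = Y_{j−r} + d, followed by r *resting* steps with Y_j = Y_{j−r}. Let U ∈ ℤ_N be the sum of the last r positions. A moving step adds d to U, and a resting step leaves U unchanged.

The first resting step of each round has two parallel versions. The attacker uses the one in S exactly when U ∈ {0, …, r−1}. Over the m rounds, these values of U run through a coset of rℤ_N. So he uses exactly one edge of S.

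Let w = ⌈√(8N ln N)⌉. After the last round, he goes directly to t unless U is within cyclic distance w + r of zero. In that case he enters a series of m gates ending at t. Each gate is a pair of parallel edges, one of them a decoy, followed by a path of r edges. With probability p = min{1, (4 ln N)/m}, independently of everything else, he uses all the decoys. Otherwise he uses none.

The depth is at most r + 2N + 1 + m(r+1) ≤ 6N.

We next identify the fit. During the rounds, its memory contains the last r positions. These are a permutation of Y₁, …, Y_r shifted by multiples of d, so they are uniform and independent of d. At a moving step, the most recent choice between parallel versions has already left the memory. Under the fit, the moving steps therefore change U by independent uniform signs.

Resting steps, the use of S and the exit decision are determined by the memory, so the fit reproduces them. At each gate the fit has forgotten the previous gates, and it chooses the decoy independently with probability p.

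After an edge of S, at most N moving steps remain. By Hoeffding's inequality, the fit misses the gates with probability at most 2exp(−w²/2N) ≤ 2N⁻⁴. If it enters them, it avoids all decoys with probability (1−p)^m ≤ N⁻⁴. This verifies the third template condition.

Under P₀ the final U is uniform, so

$$\mu_0\le p\,\frac{2w+2r+1}{N}=O\Big(r\Big(\frac{\log N}{N}\Big)^{3/2}+\frac{r^2\log N}{N^2}\Big).\tag{9}$$

Taking r = 1 and N = ⌊L/18⌋ in Lemma 12.1 proves the acyclic case.

For r = 1, the fit meets S only if an N-step random walk from a uniform start visits zero. This has probability O(N^{−1/2}), so the order √L in Theorem 5.1 is also optimal.

### 12.3 The General Template

Take nodes −N, …, N on a line. Between neighbors, place one ordinary edge and one decoy in each direction. Split node 0 into an entrance and an exit, joined by the only edge of S. Connect s to both ends of the line, and both ends to t.

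The attacker enters at a uniformly random end and walks to the other end. Independently, with probability p he uses a decoy on every link, and otherwise he uses none. Set ϑ = (4 ln N)/N and p = 1 − 1/cosh ϑ. Then

$$\mu_0=p\le\vartheta^2/2=8(\ln N/N)^2.$$

After the edge of S, the fit performs a simple random walk X_j from 0 until the time τ when it reaches ±N. Each step independently uses a decoy with probability p. The process (1−p)^j cosh(ϑX_j), stopped at τ, is a bounded martingale. The fit therefore avoids all decoys with probability at most

$$\mathbb E(1-p)^\tau=1/\cosh(\vartheta N)\le2N^{-4}\le N^{-3}.$$

Lemma 12.1 with N = ⌊L/18⌋ completes the proof. ∎

## 13 PROOFS OF THEOREM 6.1 AND COROLLARY 6.2

*Proof of Theorem 6.1.* On an acyclic network, cap_P is monotone and multilinear, with nonpositive mixed second derivatives. It is therefore convex along any transfer of coverage between two edges. As in pipage rounding [1], such transfers reduce an optimum to one with at most one fractional coordinate. That coordinate can be rounded up because b is an integer. So some optimum is the indicator of an edge set S.

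Give the edges of S weight w_e = K and all other edges weight 1. Let Z_v be the sum, over all paths from v to t, of the product of their weights. As in logit traffic assignment [3], the chain q_e = w_e Z_v/Z_u gives each route α probability K^{|α∩S|}/Z_s.

Let Λ be the number of routes. Covering S leaves a predicted escape probability of at most Λ/Z_s, and any maximizer x does at least as well. Hence every route that meets S survives x with probability at most Λ/K. It follows that cap_P(x) ≥ (1 − Λ/K)·OPT. Let K → ∞. ∎

*Proof of Corollary 6.2.* The upper bounds follow from Theorem 5.2 and GF ≤ OPT. For the lower bounds, it suffices to show GF = 1 − o(1) on the instances of Theorem 5.3 with ω = 0. Theorem 6.1 does this in the acyclic case.

In the general instance, consider the chain that crosses the line from left to right, avoids decoys, and makes all the uniform choices of Lemma 12.1. Its prediction is within N⁻⁴ of β, the average coverage of the real edges. A small enough perturbation makes all transition probabilities positive and changes every prediction by at most N⁻⁴. Every maximizer then has β ≥ 1 − 4N⁻⁴, and its true capture probability is at least (1 − N⁻²)β. ∎

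## 14 PROOF OF THEOREM 6.3

**The instance.** Let N = ⌊(L−2)/4⌋ and b = N − 1. The nodes are s, t and 0, …, 2N. There are N² parallel edges from s to 0, and N² from 0 to t. For 1 ≤ i ≤ 2N, *link i* has n_i inward edges from i−1 to i and n_i outward edges from i to i−1, where

$$n_i=N^2\quad(i\le N),\qquad n_i=\lceil N^{3-i/N}\rceil\quad(i>N).$$

The attacker walks to node 2N and back, choosing uniformly within each bundle of parallel edges. Covering b inward edges of the last link gives OPT ≥ 1 − 1/N. If X_i is the total coverage on link i, then

$$\mathrm{cap}_P(x)\le\frac1N+\sum_{i>N}\frac{X_i}{n_i}.\tag{10}$$

**Optimality conditions.** Fix a model and a stationary x, and let g_e be the derivative (3). Every bundle has more than b edges, so all A_v and c_v are positive. The KKT conditions give λ ≥ 0 such that g_e ≤ λ when x_e < 1, and g_e ≥ λ when x_e > 0.

Summing over the edges out of s,

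$$\lambda N^2\ge\sum_e(1-x_e)g_e=c_s+\omega c_0\,\mathrm{Var}_{e\sim q}(x_e)\ge c_s>0.\tag{11}$$

Put m_e = A_u q_e c_v/λ. A route crosses each link equally often in the two directions. Counting crossings on routes that are never caught shows that Σm_e(1−x_e) is the same over the inward and the outward edges of link i. Call this value σ_i, and let K_i = Σm_e x_e over both directions.

By (3), g_e ≤ (1+ω)λm_e, so every covered edge has m_e ≥ 1/(1+ω). Also c_i ≤ c_{i−1}, since every walk from i to t passes through i−1. An outward edge therefore has g_e ≥ λm_e(1 − ωx_e), which gives m_e ≤ 1 + ωm_e x_e when x_e < 1. Summing these two bounds yields

$$K_i\ge\frac{X_i}{1+\omega},\qquad\sigma_i\le n_i+\omega K_i.\tag{12}$$

**A recurrence.** Let p_i^{in} and p_i^{out} be the sums of q_e over the two directions of link i. Define

$$H_i=A_{i-1}\,p_i^{\rm in}\,c_{i-1}/\lambda-\sigma_i,$$

and set H_{2N+1} = σ_{2N+1} = p_{2N+1}^{in} = 0. At a node i ≥ 1 we have A_i c_i/λ = σ_i + σ_{i+1} and p_i^{out} + p_{i+1}^{in} = 1. Hence

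$$\sigma_i-H_{i+1}=A_i\,p_i^{\rm out}\,c_i/\lambda>0.$$

Combining the last two displays,

$$(\sigma_i+H_i)(\sigma_i-H_{i+1})=\Big(\sum_{\rm inward}m_e\Big)\Big(\sum_{\rm outward}m_e\Big)\ge\sigma_i^2+\sigma_iK_i.$$

Backward induction now gives H_i ≥ H_{i+1} + H_{i+1}²/σ_i + K_i ≥ 0.

Let κ = 1/(2+2ω). If ωK_i ≤ n_i, then σ_i ≤ 2n_i by (12). Otherwise K_i/2 ≥ κn_i. In both cases, using the other half of K_i to bound X_i,

$$H_i\ge H_{i+1}+\kappa\min\{H_{i+1}^2/n_i,\ n_i\}+\kappa X_i.\tag{13}$$

At node 0 we have A₀c₀ = λσ₁ + c_s. So (11) gives H₁ ≤ c_s/λ ≤ N².

**Solving the recurrence.** For i ≤ N we have H_{i+1} ≤ N² = n_i. If H_{N+1} > 0, then (13) gives 1/H_{i+1} − 1/H_i ≥ κ/(2N²) for each such i. In any case, H_{N+1} ≤ 2N/κ.

For i > N it follows that H_{i+1} ≤ 2n_i/κ. The minimum in (13) is therefore at least κ²H_{i+1}²/(4n_i). For N < i < 2N, put y_i = H_{i+1}/n_i and ε_i = n_i/n_{i+1} − 1 = O(log N/N). Dividing (13) by n_i and summing by parts gives

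$$\kappa\sum_{i>N}\frac{X_i}{n_i}\le\frac{H_{N+1}}{n_{N+1}}+\sum_{i=N+1}^{2N-1}\Big(\varepsilon_iy_i-\frac{\kappa^3}{4}y_i^2\Big)\le\frac{4}{\kappa N}+\frac1{\kappa^3}\sum_{i=N+1}^{2N-1}\varepsilon_i^2.$$

By (10), cap_P(x) = O(κ⁻⁴ log² N/N). ∎

## 15 PROOF OF THEOREM 7.1

*Lower bound.* If k + 1 > L/36, the claim follows from R ≥ 1. Otherwise, let r = ⌈k/3⌉ + 1 ≤ k + 1, and let N be the largest multiple of r not exceeding L/18. Then N ≥ L/36, and the claim follows from Lemma 12.1 and (9).

*Upper bound.* Let Q_k be the memory-k fit. Form the network whose nodes are its memory states, merging all states located at t. This network is acyclic with depth at most L. Routes and coverages lift to it, and Q_k is the ordinary Markov fit of the lifted P. By Theorem 5.1,

$$\mathrm{cap}_P\le22\sqrt L\ \mathrm{cap}_{Q_k}.$$

The lifted flows of P and Q_k agree. So every path with at most k + 1 edges occurs in the route with the same probability under both.

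Split the ranks 1, …, L into J = ⌈L/(k+1)⌉ bands of at most k + 1 consecutive ranks. Let x^j be the restriction of x to the edges whose heads lie in band j. A route meets these edges in one subpath with at most k + 1 edges.

Decomposing by the first capture expresses the capture probability of x^j through the occurrence probabilities of prefixes of such subpaths. It is therefore the same under P and Q_k. Under either distribution,

$$\max_j\mathrm{cap}(x^j)\le\mathrm{cap}(x)\le\sum_j\mathrm{cap}(x^j).$$

Hence cap_P and cap_{Q_k} are within a factor J of each other. If x maximizes cap_{Q_k}, then

$$\mathrm{OPT}\le\min\{22\sqrt L,J\}\ \mathrm{cap}_{Q_k}(x)\le J\min\{22\sqrt L,J\}\ \mathrm{cap}_P(x).$$

Since J ≤ 2L/(k+1), the theorem follows. ∎
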